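# The cost of constant and nearest neighbour bandwidths when estimating average causal effects under weak overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Local linear imputation estimators of an average causal effect are usually tuned through one constant or nearest neighbour bandwidth per treatment group. We determine how much this can lose, even with the best choice of bandwidths, when nothing is assumed about overlap. The setting has a scalar covariate spread evenly over an interval, normal errors, and regression functions with bounded second derivative. Let $R$ be the minimax mean squared error for the sample average effect given the covariates and treatments, and suppose that $R$ is below a fixed constant. The best constant bandwidths have maximal risk $O(R^{2/3})$. For kernels that are positive at the ends of their support, the best nearest neighbour bandwidths have maximal risk $O(\min\{1,nR^{11/6}\})$. We construct propensity scores, depending on $n$, under which even the bandwidths minimizing the true mean squared error do no better. For such kernels the worst-case loss factors are therefore of exact order $n^{1/3}$ and $n^{6/11}$, and $n^{2/7}$ if the two types are combined. The lower bounds also hold for the tricube kernel. A third type of bandwidth, again with one parameter per group, attains the order $R$ in all these designs.

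## 1 Introduction

Under unconfoundedness, an average causal effect can be estimated by smoothing the outcome against the covariate in each treatment group and averaging the difference between the fitted curves. The smoothing that suits the curves does not suit the average (Cheng, 1994), which has led to selectors aimed at the average itself (Imbens, Newey and Ridder, 2005). For local linear regression, Häggström and de Luna (2013) take as their target the pair of smoothing parameters minimizing the exact mean squared error (MSE), conditional on covariates and treatments, and they estimate this pair by double smoothing. Their expansions concern constant bandwidths and involve integrals of the inverse propensity score. Their simulations use nearest neighbour bandwidths and propensity scores that come close to zero and one. The exact criterion makes sense however poor the overlap is, so one may ask how good its minimizer is in general. Local linear regression adapts to the design when a curve is estimated (Fan, 1992), and one might expect the optimally tuned estimator to be close to the best of all estimators.

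Weak overlap can rule out $\sqrt n$-consistency (Khan and Tamer, 2010). Building on Donoho (1994), Armstrong and Kolesár (2021) obtain a nearly minimax linear estimator for any given design by convex programming, and they show that matching may be inefficient when overlap is limited. Mou, Ding, Wainwright and Bartlett (2023) prove that kernel ridge regression is optimal up to a constant over Hilbert space balls without strict overlap. Local smoothing in regions of low design density is studied by Hall, Marron, Neumann and Titterington (1997), Gaïffas (2005) and Dorn (2025). The instability of local linear fits in sparse or clustered designs was analysed by Seifert and Gasser (1996), and Frölich (2004) observed it in treatment effect simulations. To our knowledge, the loss of the optimally tuned imputation estimator over general designs has not been determined.

We determine it here for an evenly spread scalar covariate, normal errors and regression functions with bounded second derivative. The treatment assignments are arbitrary, provided that the conditional minimax risk $R$ is below a fixed constant. The orders of magnitude are as follows.

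| Bandwidth type | Worst risk after optimal tuning | Worst ratio to $R$ |
|---|---|---|
| Constant | $R^{2/3}$ | $n^{1/3}$ |
| Nearest neighbour | $\min\{1,nR^{11/6}\}$ | $n^{6/11}$ |
| Larger of the two | $\min\{R^{2/3},nR^{11/6}\}$ | $n^{2/7}$ |
| Bandwidth of Section 3.3 | $R$ | $1$ |

The upper bounds in the second and third rows require a kernel that is positive at the ends of its support, such as the uniform kernel. The other upper bounds and all the lower bounds also cover the tricube kernel. The lower bounds hold at every level $R\asymp n^{-\gamma}$, $0<\gamma\le1$, for propensity scores depending on $n$. In the first two rows they hold even if the bandwidths are chosen with knowledge of the regression functions. Thus the target of Häggström and de Luna's selectors can itself be beaten by a power of $n$.

Section 2 describes the model and the estimators. Section 3 contains the upper bounds and Section 4 the designs that attain them. Section 5 concludes, and the proofs are in the Appendix.

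## 2 Model and estimation

### 2.1 Potential outcomes and design

Unit $i=1,\dots,n$ has a covariate $x_i\in[0,1]$, a treatment $z_i\in\{0,1\}$ and potential outcomes $y_i(0),y_i(1)$, of which $y_i=y_i(z_i)$ is observed. Let $\beta_j(x)=E(y_i(j)\mid x_i=x)$. Under unconfoundedness, $y_i=\beta_{z_i}(x_i)+\epsilon_i$ with centred errors. We condition on the *design* $(x_i,z_i)_{i\le n}$, in which the $x_i$ are distinct, and estimate

$$\tau_n=\frac1n\sum_{i=1}^n\{\beta_1(x_i)-\beta_0(x_i)\}.$$

For an interval $I$, let $|I|$ be its length and $N_j(I)$ the number of units with $x_i\in I$ and $z_i=j$. Put $N=N_0+N_1$ and $n_j=N_j([0,1])$. We fix $\sigma,L>0$ and $A\ge2$, and use the following assumptions.

**(A1)** Given the design, the $\epsilon_i$ are independent $N(0,\sigma^2)$. Both $\beta_0$ and $\beta_1$ belong to the class $\mathcal B$ of functions on $[0,1]$ whose derivative is Lipschitz with constant $L$.

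**(A2)** $n|I|/A\le N(I)\le An|I|$ for all intervals $I\subset[0,1]$ with $|I|\ge n^{-1/2}$.

Assumption (A2) does not involve the treatments. For a suitable $A$, it holds with probability tending to one when the covariates are sampled from a density bounded away from zero and infinity on $[0,1]$.

### 2.2 Local linear imputation

**(A3)** The kernel $K$ is bounded, symmetric, non-increasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.

Let $\mathcal X_j$ be the set of covariate values in group $j$. Given a bandwidth $b_{ji}$, fit a line to the outcomes in group $j$ by least squares with weights $K((t-x_i)/b_{ji})$, $t\in\mathcal X_j$. Its value at $x_i$ is $\hat\beta_j(x_i)$, and we write $S_{ji}(t)$ for the coefficient in $\hat\beta_j(x_i)$ of the outcome observed at $t$. The imputation estimator is

$$\hat\tau=\frac1n\sum_{i=1}^n\{\hat\beta_1(x_i)-\hat\beta_0(x_i)\}.$$

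A fit is defined when at least two points receive positive weight. Bandwidths that leave some fit undefined are assigned infinite MSE.

For $1\le k\le n_j$, let $d_{ji}(k)$ be the distance from $x_i$ to the $k$th nearest point of $\mathcal X_j\setminus\{x_i\}$, or to the farthest one if there are fewer than $k$. Put $d_{ji}(0)=0$. We consider

- *constant* bandwidths, $b_{ji}=h_j$;
- *nearest neighbour* bandwidths, $b_{ji}=d_{ji}(k_j)$;
- *mixed* bandwidths, $b_{ji}=\max\{h_j,d_{ji}(k_j)\}$ with $h_j\ge0$ and $k_j\ge0$.

The first two types are those of Häggström and de Luna (2013). The third (Loader, 1999) contains both, and it allows a constant bandwidth to be widened wherever its window has too few observations.

## 3 Selection of smoothing parameters and its limits

### 3.1 Mean squared errors

Let $w_j(t)=n^{-1}\sum_iS_{ji}(t)$, and let $\|\cdot\|$ be the Euclidean norm. The conditional MSE is

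$$MSE=\sigma^2(\|w_0\|^2+\|w_1\|^2)+(D_1-D_0)^2,\qquad D_j=\sum_{t\in\mathcal X_j}w_j(t)\beta_j(t)-\frac1n\sum_i\beta_j(x_i).\tag{1}$$

This is the criterion whose minimizer Häggström and de Luna label $M_\tau$.

Take the supremum of (1) over $\beta_0,\beta_1\in\mathcal B$, and then the infimum over the smoothing parameters. Denote the results for the three bandwidth types by $R_{\rm con}$, $R_{\rm nn}$ and $R_{\rm mix}$. The benchmark is

$$R=\inf_{\tilde\tau}\ \sup_{\beta_0,\beta_1\in\mathcal B}E\{(\tilde\tau-\tau_n)^2\mid\text{design}\},$$

where the infimum is over all estimators. Constant regression functions show that $R\ge\sigma^2/n$. Also, $R\le R_{\rm mix}\le\min\{R_{\rm con},R_{\rm nn}\}$.

### 3.2 Constant and nearest neighbour bandwidths

**Theorem 1.** *Assume (A1)–(A3). There are constants $R_0,C>0$, depending only on $A,L,\sigma,K$, such that every design with $R\le R_0$ satisfies*

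$$R_{\rm con}\le CR^{2/3}.$$

*If $K(1)>0$, it also satisfies*

$$R_{\rm nn}\le C\min\{1,nR^{11/6}\}.$$

The exponents arise as follows. A gap of length $\rho$ without treated units costs the best estimator $\rho^6$, so gaps of length $\rho\asymp R^{1/6}$ can occur. A constant bandwidth has to bridge the gap. It is then of order at least $\rho$ everywhere, and its squared bias can be of order $\rho^4=R^{2/3}$.

A nearest neighbour bandwidth is large only locally, but it faces two other obstacles. The $k$ neighbours of the units in the gap may lie in an interval of length $k/n$, and extrapolating from them gives a variance of order $\rho^4n^2/k^3$. Elsewhere, a stretch of length $(kR)^{1/2}$ may hold only $k$ treated units. This stretch costs the best estimator a variance of order $R$, but it can give the nearest neighbour fit a squared bias of order $(kR)^3$. Balancing these two terms gives $nR^{11/6}$. Theorem 1 shows that no other configuration is worse.

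### 3.3 A bandwidth that removes the loss

For $\lambda>0$, call an interval $I\subset[0,1]$ *$\lambda$-sparse* in group $j$ if $|I|\,N_j(I)\le\lambda$. Define

$$b_j^\lambda(x)=\sup\left\{16|I|-\tfrac12\operatorname{dist}(x,I):\ I\text{ is $\lambda$-sparse in group }j\right\}.\tag{2}$$

Where the covariate density of the group is roughly constant, (2) is proportional to that density raised to the power $-1/2$. Constant and nearest neighbour bandwidths correspond to the powers $0$ and $-1$. The power $-1/2$ also appears, for a different reason, in the density estimator of Abramson (1982).

With $b_{ji}=b_j^{\lambda_j}(x_i)$, put

$$U_j(\lambda_j)=\sigma^2\|w_j\|^2+\frac{L^2}{2}\Big(\frac1n\sum_ib_{ji}^2\Big)^2.$$

By Lemma 1(a) in the Appendix, $MSE\le U_0(\lambda_0)+U_1(\lambda_1)$ for all $\beta_0,\beta_1\in\mathcal B$.

**Theorem 2.** *Assume (A1)–(A3). With constants as in Theorem 1, every design with $R\le R_0$ satisfies $\inf_\lambda U_j(\lambda)\le CR$ for $j=0,1$.*

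Choosing each $\lambda_j$ to minimize $U_j$ within a fixed factor therefore gives an estimator that is minimax up to a constant. This choice does not use the outcomes. Replacing $L$ and $\sigma$ in $U_j$ by other fixed positive numbers changes only the constant.

## 4 Least favourable designs

### 4.1 Construction of the designs

Fix $\gamma\in(0,1]$ and an even integer $J$. Put

$$r=n^{-\gamma},\qquad\theta=\min\{1,nr^{11/6}\},\qquad m=\frac1{4r},$$

$$\rho=r^{1/6},\qquad\ell=10^{-3}\theta^{1/6},\qquad k_*=\lceil2m\ell^2\rceil,\qquad\Delta=\frac{4k_*}{n}.$$

Let $\chi$ and $\psi$ be the functions of period one given by

$$(\chi(u),\psi(u))=\begin{cases}(1,\ \sin^22\pi u),&0\le u<1/2,\\ (2,\ -\tfrac12\sin^22\pi u),&1/2\le u<1.\end{cases}$$

Then $\int_0^1\psi\chi=0$ and $\int_0^1\psi=1/8$. Draw the units independently, with $x_i$ uniform on $[0,1]$ and $\Pr(z_i=1\mid x_i)=p_n(x_i)$, where

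$$np_n(x)=\begin{cases}m\ell\,\chi(Jx/\ell),&0\le x\le\ell,\\ m\,\chi(Jx/\rho),&\ell<x\le1-\rho-2\Delta,\\ n/2,&1-\rho-2\Delta<x\le1-\rho,\\ 1/n,&1-\rho<x\le1.\end{cases}\tag{3}$$

For large $n$ this is well defined and $0<p_n\le1/2$. From left to right, the treated units form a thin stretch, a main part, a dense block and a gap.

We take $\beta_0=0$ and use two choices of $\beta_1$. Both have the form

$$\beta_1(x)=a\,\psi(x/s)\,1\{x\in T\},\qquad a=Ls^2/(8\pi^2),\tag{4}$$

where $T$ is a union of periods $[ls,(l+1)s]$, so that $\beta_1\in\mathcal B$. The function $\beta^{\rm con}$ has $s=\rho/J$, and its set $T$ consists of all the periods contained in $[1/2,3/4]$. The function $\beta^{\rm nn}$ has $s=\ell/J$ and $T=[0,\ell/2]$.

On each period, these functions average to zero among the treated but not in the population. All wide windows therefore miss their mean in the same direction, and no large bandwidth benefits from cancellation of the bias.

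### 4.2 Results

**Theorem 3.** *Assume (A1) and (A3), and fix $\gamma\in(0,1]$. There are $J$ and $c,C>0$, not depending on $n$, such that with probability tending to one the design (3) satisfies (A2) and has the following properties.*

1. *$cr\le R\le Cr$.*
2. *At $(\beta_0,\beta_1)=(0,\beta^{\rm con})$, all constant bandwidths have $MSE\ge cr^{2/3}$.*
3. *At $(\beta_0,\beta_1)=(0,\beta^{\rm nn})$, all nearest neighbour bandwidths have $MSE\ge c\min\{1,nr^{11/6}\}$.*
4. *$R_{\rm mix}\ge c\min\{r^{2/3},nr^{11/6}\}$.*

For $\gamma=1$, the effect can be estimated with MSE of order $1/n$ uniformly over $\mathcal B$. The minimum of (1) is nevertheless of order at least $n^{-2/3}$ for constant bandwidths and $n^{-5/6}$ for nearest neighbour bandwidths. For $\gamma\le6/11$, the minimax risk tends to zero, while the MSE of the best nearest neighbour estimator stays bounded away from zero.

**Corollary 1.** *Assume (A1) and (A3), and take suprema over all designs of size $n$ satisfying (A2) and $R\le R_0$. As $n\to\infty$,*

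$$\sup\frac{R_{\rm con}}R\asymp n^{1/3},\qquad\text{and, if }K(1)>0,\qquad\sup\frac{R_{\rm nn}}R\asymp n^{6/11},\qquad\sup\frac{R_{\rm mix}}R\asymp n^{2/7}.$$

*All three lower bounds also hold when $K(1)=0$.*

The risk of a data-driven selector is not given by (1), because the selected bandwidths depend on the errors. The next result covers selection from a grid, which is how Häggström and de Luna implement cross-validation, double smoothing and the method of Imbens et al.

**Corollary 2.** *In part 2 or 3 of Theorem 3, let the smoothing parameters be selected by an arbitrary rule from $Q$ candidate pairs that do not depend on the outcomes. The conditional MSE of the resulting estimator is at least the stated bound divided by $32Q^2$.*

For constant bandwidths, a polynomial loss also occurs with a fixed, monotone propensity score.

**Theorem 4.** *Assume (A1) and (A3). Let the units be independent, with $x_i$ uniform on $[0,1]$ and $\Pr(z_i=1\mid x_i)=x_i^\kappa/2$ for some $\kappa>1$. With probability tending to one,*

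$$R\asymp n^{-6/(5+\kappa)}\qquad\text{and}\qquad R_{\rm con}\asymp n^{-4/(3+\kappa)}.$$

The rate for $R$ is the analogue for $\mathcal B$ of the rate $n^{-3/(2+\kappa)}$ found by Mou et al. (2023) for a first-order Sobolev ball. The ratio of the second exponent to the first is below one for every $\kappa>1$, and it tends to $2/3$ as $\kappa\to\infty$. The power $2/3$ in Theorem 1 therefore cannot be raised even for fixed distributions.

## 5 Conclusion

Under weak overlap, the type of bandwidth can matter more than the method used to select it. In the setting (A1)–(A3), optimally tuned constant and nearest neighbour bandwidths can miss the minimax risk by a power of $n$. The same estimator with the bandwidth (2) loses only a constant factor.

These results concern orders of magnitude, and the constants have not been optimized. The nearest neighbour lower bounds use propensity scores that vary with $n$. For kernels with $K(1)=0$, we have not determined whether the nearest neighbour and mixed losses exceed $n^{6/11}$ and $n^{2/7}$.

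## Appendix

Below, $c$ and $C$ are positive constants depending only on $A,L,\sigma,K$, and on $\kappa$ in Section A.6. When the group is fixed we often drop the index $j$, and $t$ ranges over $\mathcal X_j$. The window of unit $i$ is $W_i=[x_i-b_i,x_i+b_i]\cap[0,1]$. A nearest neighbour window satisfies

$$b_i\le|W_i|,\qquad k\le N_j(W_i)\le k+2.\tag{5}$$

The upper bound in (A2) extends to all real intervals of length at least $n^{-1/2}$.

### A.1 Local linear fits

Put $\bar b_i=\min\{b_i,1\}$. Let $q_i$ be the smallest value of $N_j(I)$ over intervals $I$ of length $\bar b_i/8$ contained in $[x_i-\bar b_i/2,x_i+\bar b_i/2]\cap[0,1]$.

**Lemma 1.** *The following hold with constants depending only on $K$.*

*(a) If the fit at $x_i$ is defined, the fitted line is a convex combination of the lines through pairs of observations in $W_i$. For $\beta\in\mathcal B$, $|\sum_tS_i(t)\beta(t)-\beta(x_i)|\le Lb_i^2/2$.*

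*(b) Suppose that $W_i$ contains two sets of $q\ge1$ points of $\mathcal X_j$, at distance at least $\delta$ from each other, with kernel weights at least $\omega>0$. Put $M=|W_i|^2/(\omega q\delta^2)$. Then $\max_t|S_i(t)|\le CM$ and $\|S_i\|^2\le CM$. For every function $\beta$,*

$$\Big|\sum_tS_i(t)\beta(t)\Big|\le CM\max_{I\subset W_i}\Big|\sum_{t\in I}\beta(t)\Big|,$$

*where the maximum is over intervals.*

*(c) If $q_i\ge1$, the bounds in (b) hold with $M$ replaced by $1/q_i$.*

*Proof.* Write $K_t=K((t-x_i)/b_i)$.

(a) Apply the Cauchy–Binet formula to the normal equations. This gives Jacobi's classical identity: the fitted line is the average of the lines through the observations at $u<v$, with weights proportional to $K_uK_v(v-u)^2$. The line interpolating $\beta$ at $u$ and $v$ has error at most $L|x_i-u||x_i-v|/2$ at $x_i$.

(b) We have $S_i(t)=K_tP(t)$, where $P$ is the linear function such that $\sum_tK_tP(t)\tilde P(t)=\tilde P(x_i)$ for all linear $\tilde P$. Let $P_*=\max_{W_i}|P|$ and pair off the two sets. For each pair $(u,v)$, Lagrange's formula gives $P_*\le(|W_i|/\delta)(|P(u)|+|P(v)|)$. Hence

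$$\frac{P_*^2}{2M}\le\sum_tK_tP(t)^2=P(x_i)\le P_*.$$

So $P_*\le2M$ and $\|S_i\|^2\le K(0)P(x_i)\le CM$. By (A3), the function $t\mapsto K_tP(t)$ has supremum and total variation at most $CM$ on $W_i$. Summation by parts gives the last bound.

(c) The interval in the definition of $q_i$ has length at least $\bar b_i/2$. Its two end pieces of length $\bar b_i/8$ allow $q=q_i$, $\delta=\bar b_i/4$ and $\omega=K(1/2)$. Also $|W_i|\le2\bar b_i$. ∎

For a set $G$ of units, let $w^G=n^{-1}\sum_{i\in G}S_i$. For any positive numbers $c_i$, the Cauchy–Schwarz inequality gives

$$\|w^G\|^2\le\Omega\cdot\frac1n\sum_{i\in G}c_i\|S_i\|^2,\qquad\Omega=\max_t\frac1n\sum_{i\in G:\,t\in W_i}\frac1{c_i}.\tag{6}$$

### A.2 Sparse intervals

The next lemma is a two-point argument of the kind underlying the modulus of continuity of Donoho (1994). Bounding the error by a sum over gaps in the design follows an idea used for noiseless data by Krieg and Sonnleitner (2021).

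For an interval $I$ with left end $u$, let

$$\phi_I(x)=\frac{L}{2\pi^2}\sin^2\frac{\pi(x-u)}{|I|}\,1\{x\in I\}.$$

Then $|I|^2\phi_I\in\mathcal B$. If $|I|\ge2n^{-1/2}$, applying (A2) to the middle half of $I$ gives $n^{-1}\sum_i\phi_I(x_i)\ge c|I|$.

**Lemma 2.** *Let $R\le1$ and $\lambda=R^{-1/2}$. There is a constant $C_0$ such that, for either group and every finite family of disjoint intervals in $[0,1]$,*

$$\sum_{I\ \lambda\text{-sparse}}|I|^3\le C_0R^{1/2},\qquad\sum_{I\text{ not }\lambda\text{-sparse}}\frac{|I|^2}{N_j(I)}\le C_0R.$$

*Proof.* Put $a_I=\min\{|I|^2,\lambda|I|/N_j(I)\}$ and $\Sigma=\sum_Ia_I|I|$. It suffices to show that $\Sigma\le CR^{1/2}$. Intervals shorter than $2n^{-1/2}$ contribute at most $4/n\le CR^{1/2}$, so we discard them.

Compare the model $\beta_0=\beta_1=0$ with the model in which $\beta_j$ is replaced by

$$\eta\sum_Ia_I\phi_I\in\mathcal B,\qquad\eta=\min\{1,(\lambda\Sigma)^{-1/2}\}.$$

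The Kullback–Leibler divergence is at most $C\eta^2\sum_Ia_I^2N_j(I)\le C\eta^2\lambda\Sigma\le C$. The two values of $\tau_n$ differ by at least $c\eta\Sigma$. Two models with divergence at most $\alpha$, whose parameters are $d$ apart, force a maximal MSE of at least $d^2e^{-\alpha}/16$ (Tsybakov, 2009, Theorem 2.2). Hence $R\ge c\min\{\Sigma^2,\Sigma/\lambda\}$, which gives the claim. ∎

We also need a covering bound. Suppose that each unit has an interval $I_i\subset[0,1]$ with $|I_i|\ge n^{-1/2}/2$ and $\operatorname{dist}(x_i,I_i)\le32|I_i|$. Then some disjoint subfamily $\mathcal F$ satisfies

$$\frac1n\sum_i|I_i|^2\le67A\sum_{I\in\mathcal F}|I|^3.\tag{7}$$

To see this, select disjoint intervals greedily in order of decreasing length, as in Vitali's lemma. Each $I_i$ meets a selected $I$ with $|I|\ge|I_i|$, and then $x_i$ lies within $33|I|$ of $I$. By (A2), at most $67An|I|$ units do so.

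Let $\Phi_j(\lambda)$ be the supremum of $\sum|I|^3$ over finite families of disjoint $\lambda$-sparse intervals.

**Lemma 3.** *Let $\lambda\ge A$ and $\Phi=\Phi_j(\lambda)\le16^{-3}$. Then:*

*(a) $16n^{-1/2}\le b^\lambda(x)\le16\Phi^{1/3}$ on $[0,1]$.*

*(b) If $b^\lambda(x_i)\le b_i\le1$, the fit at $x_i$ is defined and $\|S_i\|^2\le Cb_i/\lambda$.*

*(c) $n^{-1}\sum_ib^\lambda(x_i)^2\le C\Phi$.*

*(d) $U_j(\lambda)\le C(\Phi/\lambda+\Phi^2)$.*

*Proof.* (a) Intervals of length $n^{-1/2}$ are sparse by (A2), and no sparse interval is longer than $\Phi^{1/3}$.

(b) If an interval in the definition of $q_i$ were sparse, (2) would give $b^\lambda(x_i)\ge2b_i-b_i/4>b_i$. Hence $q_i>8\lambda/b_i$, and Lemma 1(c) applies.

(c) Choose sparse intervals $I_i$ with $16|I_i|-\operatorname{dist}(x_i,I_i)/2\ge b^\lambda(x_i)/2$. Both $b^\lambda(x_i)$ and $\operatorname{dist}(x_i,I_i)$ are then at most $32|I_i|$. Now use (a) and (7).

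(d) Take $b_i=c_i=b^\lambda(x_i)$ in (6). The function $b^\lambda$ is Lipschitz with constant $1/2$, so $t\in W_i$ implies $\frac23b^\lambda(t)\le b_i\le2b^\lambda(t)$. By (A2), $\Omega\le6A$. Parts (b) and (c) give $\|w\|^2\le C\Phi/\lambda$, and (c) bounds the other term of $U_j$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $\lambda=R^{-1/2}$. By Lemma 2, $\Phi_j(\lambda)\le C_0R^{1/2}$. Put $h_*=16(C_0R^{1/2})^{1/3}$, and take $R_0\le1$ so small that $\lambda\ge A$ and $h_*\le1/4$. Since $n\ge\sigma^2/R_0$, we may also assume that $n$ exceeds any given constant. Lemma 3(d) now proves Theorem 2, and Lemma 3(a) gives $b^\lambda\le h_*$.

For Theorem 1, write $B=n^{-1}\sum_ib_i^2$. By (1) and Lemma 1(a), it suffices to bound $\|w\|^2+B^2$ in each group. All bandwidths below are at most one. Let $G=\{i:b_i\ge b^\lambda(x_i)\}$. Lemma 3(b) and (6) with $c_i=b_i$ give

$$\|w^G\|^2\le C\,\Omega BR^{1/2}.\tag{8}$$

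*Constant bandwidths.* Take $h=h_*$. Then $G$ contains all units, $\Omega\le2A$ and $B\le CR^{1/3}$. Hence $\|w\|^2+B^2\le CR^{2/3}$.

*Nearest neighbour bandwidths.* First take $k=n_j$. The intervals $[0,1/4]$ and $[3/4,1]$ are too long to be sparse, so both meet $\mathcal X_j$. Hence $b_i\ge1/4$ for all $i$, the set $G$ contains all units, and $\Omega\le4$. This gives $\|w\|^2+B^2\le C$.

Now put $\vartheta=nR^{11/6}$ and $k=\lceil n^{1/3}R^{-7/18}\rceil$, so that $kR\le2\vartheta^{1/3}$. It remains to prove the bound $C\vartheta$ when $\vartheta$ is below a small constant. Lemma 2 applied to $[0,1]$ gives $n_j\ge1/(C_0R)$, so in that case $k\le n_j$. Also, $\vartheta\le1$ implies $k\ge n^{6/11}$, and hence $\delta=k/(4An)\ge n^{-1/2}$.

By (A2), an interval of length $\delta$ contains at most $k/4$ units. In any window, the leftmost and the rightmost $\lfloor k/3\rfloor$ points of $\mathcal X_j$ are therefore at least $\delta$ apart. In particular, $|W_i|\ge n^{-1/2}$. Lemma 1(b) with $\omega=K(1)$ shows that every fit is defined and that

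$$\|S_i\|^2\le Cb_i^2n^2/k^3.\tag{9}$$

Apply (7) with $I_i=W_i$. By Lemma 2 and (5), the selected windows that are sparse have $\sum|W|^3\le C_0R^{1/2}$, and the others have $\sum|W|^2\le C_0(k+2)R$. Since $\vartheta/R=nR^{5/6}\ge cn^{1/6}$,

$$B\le C\{R^{1/2}+(kR)^{3/2}\}\le C\vartheta^{1/2}.$$

If $i\in G$ and $t\in W_i$, then $b_i\ge\max\{|t-x_i|,n^{-1/2}\}$. Summing over dyadic ranges of $|t-x_i|$ and using (A2) gives $\Omega\le C\log n$. So (8) yields

$$\|w^G\|^2\le Cn^{-1/12}(\log n)\,\vartheta\le C\vartheta.$$

For $i\notin G$ we have $b_i<b^\lambda(x_i)\le h_*$. Apply (6) to these units with $c_i=1$, for which $\Omega\le2Ah_*$. By (9) and Lemma 3(c),

$$\|w-w^G\|^2\le Ch_*\frac{n^2}{k^3}R^{1/2}\le C\frac{n^2R^{2/3}}{k^3}\le C\vartheta.$$

Thus $\|w\|^2+B^2\le C\vartheta$. ∎

### A.4 Random designs

Let the units be independent with uniform covariates, and put $\nu_j(I)=EN_j(I)$. With probability tending to one,

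$$|N_j(I)-\nu_j(I)|\le\frac{\nu_j(I)}{\log n}+\log^3n\quad\text{for all intervals }I\subset[0,1]\text{ and }j=0,1.\tag{10}$$

For intervals with ends in $\{0,1/n,\dots,1\}$, Bernstein's inequality and a union bound give deviations at most $C\{(\nu_j(I)\log n)^{1/2}+\log n\}$. Any other interval lies between two such intervals, the inner one possibly empty, whose expected counts differ by at most two. This proves (10).

From now on we assume (10) and take $n$ large. We use three consequences.

First, (A2) holds with $A=2$.

Second, integration by parts shows that, for a function $\phi$ with total variation $V$ on $I$,

$$\Big|\sum_{t\in I}\phi(t)-\int_I\phi\,d\nu_j\Big|\le\big(\sup_I|\phi|+V\big)\Big(\frac{\nu_j(I)}{\log n}+\log^3n\Big).\tag{11}$$

Third, if $\lambda\ge\log^3n$, every $\lambda$-sparse interval satisfies

$$|I|\,\nu_j(I)\le4\lambda.\tag{12}$$

### A.5 Proofs of Theorem 3 and its corollaries

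The definitions in Section 4.1 give

$$\ell/\rho=10^{-3}\min\{r^{-1},nr^{5/6}\}^{1/6}\to\infty,\qquad\Delta/\rho\le Cn^{-2/3}r^{-5/9}\le Cn^{-1/9}.$$

Both $m\rho$ and $m\ell^2$ grow at least like a positive power of $n$. Write $\xi=1-\rho$. The expected number of treated units in $(\xi,1]$ tends to zero, so we may assume that there are none.

*The minimax risk.* Take $\lambda=r^{-1/2}$ and consider the treated group. By (12), a sparse subinterval of $[0,\ell]$ has $|I|^2\le16r^{1/2}/\ell$, and a sparse subinterval of $(\ell,\xi]$ has $|I|^2\le16r^{1/2}$. In either region, disjoint sparse intervals therefore have $\sum|I|^3\le16r^{1/2}$. In $(\xi,1]$ the sum is at most $\rho^3=r^{1/2}$.

Any sparse interval has at least a third of its length in one of these three regions, and that part is also sparse. Hence $\Phi_1(\lambda)\le Cr^{1/2}$. Since $n(1-p_n)\ge m$, we also have $\Phi_0(\lambda)\le16r^{1/2}$. Lemma 3(d) gives $R\le U_0(\lambda)+U_1(\lambda)\le Cr$. Conversely, $(\xi,1]$ is sparse for every $\lambda$, so Lemma 2 gives $\rho^3\le C_0R^{1/2}$. This proves part 1.

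*Two bounds for the functions (4).* On $T$ we have $np_n(x)=\alpha\chi(x/s)$, with $\alpha=m$ for $\beta^{\rm con}$ and $\alpha=m\ell$ for $\beta^{\rm nn}$. In both cases $\alpha s\ge\log^4n$. By (11) and $\int\psi\chi=0$, the sum of $\beta_1$ over the treated units in one period is at most $Ca\alpha s/\log n$ in absolute value. An interval cuts at most two periods, and each of them contributes at most $Ca\alpha s$. Thus, for every interval $I$,

$$\Big|\sum_{t\in I\cap\mathcal X_1}\beta_1(t)\Big|\le Ca\alpha\Big(s+\frac{|I\cap T|}{\log n}\Big),\tag{13}$$

where $C$ is an absolute constant. Applying (11) to both groups in each period gives

$$\frac1n\sum_i\beta_1(x_i)=a|T|\{1/8+o(1)\}.\tag{14}$$

Since $\beta_0=0$, we have $MSE\ge\sigma^2\|w_1\|^2+D_1^2$ whatever the control bandwidths are. Consider a mixed bandwidth $(h,k)$ in the treated group for which all fits are defined. There are three cases.

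*Case 1: $h\ge\rho/8$.* Take $\beta_1=\beta^{\rm con}$, and consider a unit whose window meets $T$. If $b_i\le1/16$, the window lies in $[3/8,7/8]$. If $b_i>1/16$, then $\bar b_i/8\ge2(\ell+\rho)$. In either case, each interval in the definition of $q_i$ has at least half its length in $(\ell,\xi]$, where $np_n\ge m$. By (10), $q_i\ge m\bar b_i/32$. Lemma 1(c) and (13) give

$$|E\hat\beta_1(x_i)|\le\frac{Ca}{\bar b_i}\Big(\frac\rho J+\frac{\bar b_i}{\log n}\Big)\le Ca\Big(\frac1J+\frac1{\log n}\Big),$$

with $C$ depending only on $K$. All other units have $E\hat\beta_1(x_i)=0$. By (14), the sample mean of $\beta_1$ is $a\{1/32+o(1)\}$. For a large enough fixed $J$ we obtain $|D_1|\ge a/64$, so that

$$MSE\ge c\rho^4=cr^{2/3}.$$

*Case 2: $h<\rho/8$ and $k\ge k_*$.* Take $\beta_1=\beta^{\rm nn}$. Let $G$ be the set of units whose window $W_i=[u_i,v_i]$ meets $T=[0,\ell/2]$.

Since $\nu_1([0,\ell])=\frac32m\ell^2$, we have $N_1([0,\ell])<k_*$. Every window holds at least $k_*$ treated units, so $v_i>\ell$ for $i\in G$. Consequently

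$$b_i\ge(v_i-u_i)/2\ge v_i/4>h,$$

and $b_i=d_{1i}(k)$. By (5), $k\le N_1([0,v_i])\le k+2+k_*$.

A subinterval of $(\ell,1]$ of length $\ell$ holds at least $m\ell/2>k_*+2$ treated units. The values $v_i$, $i\in G$, therefore differ by at most $\ell$. With $v=\max_{i\in G}v_i$, it follows that $v_i\ge v/2$ and $b_i\ge v/8$ on $G$. Moreover, all units of $G$ lie in $[0,v]$, so there are at most $2nv$ of them.

Since $np_n\ge m\ell$ on $[0,\xi]$ and $\rho=o(\ell)$, (10) gives $q_i\ge m\ell b_i/32$ on $G$. By Lemma 1(c) and (13),

$$\Big|\frac1n\sum_iE\hat\beta_1(x_i)\Big|\le2v\cdot\frac C{m\ell v}\cdot am\ell^2\Big(\frac1J+\frac1{\log n}\Big)\le Ca\ell\Big(\frac1J+\frac1{\log n}\Big),$$

again with $C$ depending only on $K$. By (14), the sample mean of $\beta_1$ is $a\ell\{1/16+o(1)\}$. For a large enough fixed $J$ we obtain $|D_1|\ge a\ell/32$. Since $a\asymp\ell^2$ and $\ell^6\asymp\theta$,

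$$MSE\ge c\theta.$$

*Case 3: $h<\rho/8$ and $k<k_*$.* We bound the variance from below. Each half of the block $(\xi-2\Delta,\xi]$ has expected treated count $2k_*$, so it holds between $k_*+2$ and $3k_*$ treated units. Put

$$\phi(t)=\max\{t-\xi+\Delta,0\},\qquad F_i=\sum_tS_i(t)\phi(t).$$

Then $\sum_t\phi(t)^2\le3k_*\Delta^2$. By Lemma 1(a), each line fitted to $\phi$ has slope in $[0,1]$. It is non-negative at the weighted mean of the treated covariates in the window, and this mean is at most $\xi$. Hence $F_i\ge0$ for $x_i>\xi$, and $F_i\ge-b_i$ for all $i$.

At least $n\rho/4$ units have $x_i\ge\xi+\rho/2$. Their windows contain only the $k$ largest treated covariate values. These lie in $(\xi-\Delta,\xi]$, where $\phi$ is linear, so $F_i=x_i-\xi+\Delta\ge\rho/2$.

A unit with $x_i\le\xi$ has $F_i=0$ unless its window meets $(\xi-\Delta,\xi]$. Suppose that it does. If $b_i=d_{1i}(k)$, then by (5) the window cannot contain the left half of the block, so $b_i\le2\Delta$. Otherwise $b_i=h$. In both cases $b_i\le\rho/8$ and $x_i\ge\xi-\rho/4$. There are at most $n\rho/2$ such units.

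Combining these bounds,

$$\sum_tw_1(t)\phi(t)=\frac1n\sum_iF_i\ge\frac{\rho^2}8-\frac{\rho^2}{16}=\frac{\rho^2}{16}.$$

The Cauchy–Schwarz inequality and $k_*^3\asymp\theta/r^3$ now give

$$\|w_1\|^2\ge c\,\frac{\rho^4n^2}{k_*^3}\ge c\,\frac{n^2r^{11/3}}\theta\ge c\theta.$$

*Completion of the proof.* A constant bandwidth $h<\rho/8$ leaves the fits at $x_i\ge\xi+\rho/2$ undefined, so Case 1 proves part 2. Cases 2 and 3 with $h=0$ prove part 3. The three cases together prove part 4. ∎

*Proof of Corollary 1.* By Theorem 1, the three ratios are bounded by constant multiples of

$$R^{-1/3},\qquad\min\{R^{-1},nR^{5/6}\},\qquad\min\{R^{-1/3},nR^{5/6}\}.$$

The first is at most $Cn^{1/3}$ because $R\ge\sigma^2/n$. The other two are at most $n^{6/11}$ and $n^{2/7}$. Theorem 3 with $\gamma=1$, $6/11$ and $6/7$ gives the matching lower bounds. ∎

*Proof of Corollary 2.* Let $V$ be the stated bound. Given the design, the error $Y$ of each defined candidate is normal with $EY^2\ge V$.

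The density of $Y$ is at most $V^{-1/2}$ on $|y|\le V^{1/2}/4$. This is immediate if the variance is at least $V/2$. Otherwise the mean lies at a distance $d\ge V^{1/2}/3$ from this interval, and the density there is at most $1/(d\sqrt{2\pi e})$.

Hence $\Pr\{|Y|\le V^{1/2}/(4Q)\}\le1/(2Q)$. With probability at least $1/2$, every candidate therefore has squared error at least $V/(16Q^2)$. ∎

### A.6 Proof of Theorem 4

An interval $I$ with right end $v$ has $\nu_1(I)\ge cn|I|v^\kappa$. The same bound holds for $\nu_0$, since $\nu_0\ge\nu_1$.

*The minimax risk.* Let $\rho=n^{-1/(5+\kappa)}$ and $\lambda=\rho^{-3}$. By (12), a sparse interval in either group satisfies

$$|I|^2\le\min\{v^2,C\rho^{2+\kappa}v^{-\kappa}\}\le C\rho^2\min\{1,(\rho/x)^\kappa\}\quad\text{for all }x\in I.$$

Integrating over $x$ and using $\kappa>1$ gives $\Phi_j(\lambda)\le C\rho^3$. By Lemma 3(d), $R\le C\rho^6$. Conversely, $N_1([0,\rho])\le\rho^{-4}$. Applying Lemma 2 to the single interval $[0,\rho]$ gives $R\ge c\rho^6$, whether or not that interval is sparse.

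*Upper bound for constant bandwidths.* Let $H=n^{-1/(3+\kappa)}$ and use $h=H$ in both groups. By (10), $q_i\ge cnH\max\{x_i,H\}^\kappa$. Lemma 1(c), inequality (6) with $c_i=H$, and (A2) give

$$\|w_j\|^2\le\frac C{n^2}\sum_i\max\{x_i,H\}^{-\kappa}\le\frac{CH^{1-\kappa}}n=CH^4.$$

The squared bias is at most $CH^4$ by Lemma 1(a).

*Lower bound for constant bandwidths.* Take $\beta_0=0$, and let $h$ be a treated bandwidth for which all fits are defined. Small constants $\varepsilon$ and $\bar h$ are chosen below.

Suppose first that $h\le\varepsilon H$, and put $\phi=H^2\phi_{[0,H]}$. Its sample mean is at least $cH^3$. The fits to $\phi$ have error at most $Lh^2/2$ on $[0,2H]$ and no error elsewhere. For small $\varepsilon$ this gives $\sum_tw_1(t)\phi(t)\ge cH^3$. Since $\sum_t\phi(t)^2\le CnH^{5+\kappa}=CH^2$, we obtain $\|w_1\|^2\ge cH^4$.

Suppose next that $\varepsilon H<h\le\bar h$, and take $\beta_1(x)=Lx^2/2$. The bias at $x_i$ is

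$$\frac{Lh^2}2\cdot\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2},\qquad\mu_l=\sum_tK\Big(\frac{t-x_i}h\Big)\Big(\frac{t-x_i}h\Big)^l.$$

Fix $\eta>0$ and let $\bar h\le\eta/2$. By (11), uniformly over $x_i\in[\eta,1-\eta]$ and this range of $h$,

$$\frac{2\mu_l}{nhx_i^\kappa}=\int u^lK(u)\,du+O(\bar h/\eta)+o(1).$$

If $\bar h/\eta$ is small, the bias at these units is therefore at least $Lh^2\int u^2K/(4\int K)$. The remaining units form a fraction at most $4\eta$ of the sample, and their bias is at least $-Lh^2/2$. Choosing first $\eta$ and then $\bar h$ small gives $D_1\ge ch^2\ge c\varepsilon^2H^2$.

Finally, suppose that $h>\bar h$. Then $q_i\ge cn$, so $|w_1(t)|\le C/n$ by Lemma 1(c). Take $\beta_1=\zeta^2\phi_{[0,\zeta]}$ for a constant $\zeta>0$. Its sample mean is at least $c\zeta^3$, whereas $|\sum_tw_1(t)\beta_1(t)|\le C\zeta^{3+\kappa}$. For small $\zeta$, $|D_1|$ is bounded away from zero.

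In all three ranges the maximal MSE is at least $cH^4=cn^{-4/(3+\kappa)}$. ∎
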